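# Networked Equality: The Price of Removing Preferential Attachment Bias from Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Link predictors decide who is recommended as a friend or collaborator, and they tend to favor people who already have many links. Subramonian, Sagun, and Sun (2024) traced this preferential attachment bias in graph convolutional networks to the graph filter. They also proposed a within-group fairness metric and reduced it empirically at a modest cost in AUC. We determine how far any such intervention can go. Suppose that the links of a social group follow preferential attachment and that its degrees have Gini coefficient $G$. We prove that the AUC cost of recommending nodes of all degrees at equal rates lies between $G(1-G)/2$ and $G(1-G)$. This holds for every degree sequence, and both constants are optimal. The lower bound applies to all predictors, and the upper bound is met by inner products of explicit two-dimensional embeddings. We also find the exact worst-case cost of partial fairness, and show that adding dyadic fairness forces AUC $1/2$. Finally, for arbitrary link distributions, we determine within a factor of five the least error of a ranking that is fair to every node.

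## 1 Introduction

Link prediction (LP) distributes attention in social and academic networks. Subramonian et al. (2024) showed that graph convolutional networks (GCNs) can distribute it unevenly. Under their assumptions, two nodes of one social group with degrees $d_i,d_j$ receive a score roughly proportional to $\sqrt{d_id_j}$. They call this preferential attachment (PA) bias. They measure its effect by the gap $\Delta$ between the average scores of two subgroups, and they penalize $\Delta$ during training. The goal behind the metric is that scores should not be higher for nodes of higher degree (their Appendix K). They report that the penalty costs little AUC, and they ask for post-processing methods.

In this paper, we ask how much AUC the best possible method must lose. The metric $\Delta$ alone cannot answer this question, because multiplying all scores by a small constant sends $\Delta$ to zero without changing any recommendation. We therefore apply $\Delta$ to the recommendations themselves, that is, to the top $r$ fraction of pairs for each cutoff $r$.

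Consider a research community with two subgroups of equal size, where members of the first have three times the degree of members of the second. Suppose that new collaborations form in proportion to the product of degrees. The score $\sqrt{d_id_j}$ is then optimal, with AUC $11/16$. No predictor that recommends both subgroups at equal rates exceeds $9/16$. That value is reached by ranking all same-subgroup pairs above all mixed pairs. If mixed pairs must also rank as high as the others on average, the AUC is $1/2$.

We show that this example reflects a general law:

1. For every PA group, the AUC price of fairness lies between $G(1-G)/2$ and $G(1-G)$. Up to a logarithmic factor, fairness also replaces the ranking error by its square root (§4.1). An exactly solvable family shows that both constants in the price are optimal (§6).
2. If a normalized rank disparity $\gamma$ is tolerated, the worst-case price is exactly $(1-\gamma)G(1-G)$. Within-group and dyadic fairness together leave no predictive power (§4.2).
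3. For arbitrary link distributions, the best error of a ranking that is fair to every node is within a factor of five of an explicit quantity (§4.3).
4. A post-processing rule that only sorts nodes by degree is exactly fair to all subgroups at once, and attains the optimal worst-case price (§5).

## 2 Related Work

**Degree Bias in Link Prediction.** The closest work is that of Subramonian et al. (2024), whose evidence on the trade-off between fairness and AUC is experimental. Aiyappa et al. (2024) show that uniform negative sampling rewards predictors that use degree alone. We quantify how much of this reward survives a fairness constraint.

**Fair Link Prediction.** Dyadic fairness compares links inside subgroups with links across them (Li et al., 2021). Mattos et al. (2025) argue that LP fairness should be measured on rankings, and Marey et al. (2026) extend it to multi-hop neighborhoods. Singh and Joachims (2018) and Do et al. (2021) optimize randomized recommendation lists for fair exposure, the latter also in reciprocal settings. To our knowledge, no earlier work gives matching bounds on the AUC price of within-group fairness.

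**The Price of Parity.** When each prediction concerns one individual, the cost of demographic parity is well understood (Zhao and Gordon, 2019; Chzhen et al., 2020). Parity at every cutoff is the strong demographic parity of Jiang et al. (2019), and Vogel et al. (2021) study related constraints for AUC. In that setting, parity can be obtained by matching quantiles within each subgroup. In LP, one score belongs to two nodes, so repairing it for one endpoint disturbs the other.

**Transport and Scheduling.** Our problem is an instance of optimal transport with three pairwise independent variables. Gladkov et al. (2019) solved that problem for the cost $xyz$ on the unit cube, where the optimizer is bitwise exclusive-or. In our terms, this is the case of uniformly distributed degrees, whereas our bounds cover all degree sequences. Section 5 uses a discrete form of the random hyperplane identity (Goemans and Williamson, 1995). Section 4.3 adapts the greedy analysis of minimum sum edge coloring (Bar-Noy et al., 1998) to schedules in which no node may be idle.

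## 3 Preliminaries

Let $V=\{1,\dots,n\}$, $n\ge2$, be one social group. Throughout, $I$ and $J$ are independent uniform nodes. A negative test pair is distributed as $(I,J)$. A positive test pair equals $(i,j)$ with probability $W_{ij}/n^2$, where $W$ is symmetric and nonnegative with $\mathbb E W_{IJ}=1$. As in the metric of Subramonian et al., pairs range over all of $V\times V$.

The relative expected degree of node $i$ is $\theta_i=\mathbb E W_{iJ}$. We order the nodes so that $\theta_1\ge\dots\ge\theta_n$. The Gini coefficient of the degrees is
$$G=\tfrac12\,\mathbb E|\theta_I-\theta_J|=\frac1{n^2}\sum_i(n+1-2i)\,\theta_i .$$
We call $V$ a **PA group** if $W_{ij}=\theta_i\theta_j$, as in the model of Chung and Lu (2002).

A **ranking** $\rho$ assigns to each pair a random rank $\rho_{ij}=\rho_{ji}\in[0,1]$, such that $\rho_{IJ}$ is uniform on $[0,1]$. Small ranks are recommended first. Any symmetric score $f$ yields a ranking by random tie-breaking:
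$$\rho_{ij}=\mathbb P(f_{IJ}>f_{ij})+U\,\mathbb P(f_{IJ}=f_{ij}),\qquad U\sim\mathrm{Unif}[0,1].$$
The error of a ranking is
$$e(\rho)=1-\mathrm{AUC}(\rho)=\mathbb E[W_{IJ}\,\rho_{IJ}].$$
Its minimum $e^*$ is attained by the score $W$ (see (5) below). On a PA group, the score $\sqrt{\theta_i\theta_j}$ is therefore optimal.

For a subgroup $T\subset V$ and a cutoff $r\in[0,1]$, let
$$\Delta_T(r)=\mathbb P(\rho_{IJ}\le r\mid I\in T)-\mathbb P(\rho_{IJ}\le r\mid I\notin T),$$
with $\Delta_\emptyset=\Delta_V=0$. Up to sign, this is the metric of Subramonian et al. applied to the recommendations $\mathbf 1[\rho_{ij}\le r]$. The **degree subgroups** are $A_s=\{i:\theta_i>s\}$ for $s\ge0$, and we set
$$\delta(\rho)=\sup_{s,r}|\Delta_{A_s}(r)|.$$

A ranking is **degree-fair** if $\delta(\rho)=0$. It is **node-fair** if $\rho_{iJ}$ is uniform for every $i$, which is equivalent to $\Delta_T\equiv0$ for every $T$. We write $e_{\rm deg}\le e_{\rm node}$ for the infimal errors of these two classes.

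## 4 Theoretical Analysis

We first treat exact fairness on PA groups (§4.1), then weaker and stronger requirements (§4.2), and then arbitrary link distributions (§4.3). All proofs are in §A.

Our analysis splits the AUC into contributions from pairs of degree subgroups. Let $S(s)=|A_s|/n$. Since $\theta_i=\int_0^\infty\mathbf 1_{A_s}(i)\,ds$,
$$\int_0^\infty S=1,\qquad \int_0^\infty S^2=\mathbb E\min(\theta_I,\theta_J)=1-G. \tag{1}$$
For $A,B\subset V$, define
$$q_\rho(A,B)=\mathbb E\big[(1-2\rho_{IJ})\mathbf 1_A(I)\mathbf 1_B(J)\big].$$
This is symmetric in $A$ and $B$. On a PA group,
$$2\,\mathrm{AUC}(\rho)-1=\int_0^\infty\!\!\int_0^\infty q_\rho(A_s,A_t)\,ds\,dt. \tag{2}$$

In the next two lemmas, $A\subset B$ are degree subgroups of sizes $an$ and $bn$, and
$$c(a,b)=a(1-b)\min(b,1-a).$$
The first lemma shows that fairness caps each contribution to (2).

**Lemma 4.1.** *Every ranking satisfies $q_\rho(A,B)\le c(a,b)+3ab\,\delta(\rho)$.*

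The second shows that one unconstrained ranking exceeds all of these caps simultaneously.

**Lemma 4.2.** *There is a ranking $\rho^\circ$ such that, for all degree subgroups $A\subset B$,*
$$q_{\rho^\circ}(A,B)\ge c(a,b)+\tfrac12ab\,(a+b-2ab).$$

By (1), the surplus in Lemma 4.2 integrates to exactly $G(1-G)$. This gives the lower bound in our main theorem.

### 4.1 Preferential Attachment Groups

**Theorem 4.3.** *On every PA group,*
$$\tfrac12\,G(1-G)\ \le\ e_{\rm deg}-e^*\ \le\ e_{\rm node}-e^*\ \le\ G(1-G). \tag{3}$$
*Neither constant can be improved. Moreover, every ranking satisfies*
$$e(\rho)-e^*+\tfrac32\,\delta(\rho)\ \ge\ \tfrac12\,G(1-G). \tag{4}$$

Thus a single inequality index fixes the price within a factor of two, and the largest possible price is $1/4$. Inequality (4) holds for any architecture, regularizer, or post-processing rule, even one that knows $W$.

The next theorem describes the best fair predictor in absolute terms.

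**Theorem 4.4.** *On every PA group, both $e=e_{\rm deg}$ and $e=e_{\rm node}$ satisfy*
$$\frac{1+G^2}{2}\ \le\ 1-e\ \le\ \frac{1+\min(2G^2,G)}{2}.$$
*For each $G\in(0,1)$, each end is approached by PA groups whose Gini coefficients tend to $G$. Furthermore,*
$$\sqrt{\frac{e^*}{8+2\ln(1/e^*)}}\ \le\ e\ \le\ \sqrt{2e^*}-e^*.$$

When degrees are nearly equal, the optimal predictor beats chance by order $G$, while a fair one beats it only by order $G^2$. When degrees are very unequal, both are accurate, but the fair error is about the square root of the optimal error.

### 4.2 Partial Fairness and Dyadic Fairness

A weaker requirement controls only average ranks. Define the **rank disparity**
$$\overline\Delta_T=2\,\big|\mathbb E[\rho_{IJ}\mid I\in T]-\mathbb E[\rho_{IJ}\mid I\notin T]\big|.$$
It always lies in $[0,1]$ (§A.5).

**Theorem 4.5.** *Let $\gamma\in[0,1]$.*

*(i) Every PA group has a ranking with $\overline\Delta_T\le\gamma$ for all $T$ and*
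$$e(\rho)-e^*\le(1-\gamma)\,G(1-G).$$

*(ii) For every $G\in(0,1)$ and $\varepsilon>0$, there are a PA group with Gini coefficient $G$ and a subgroup $H$ such that every ranking with $\overline\Delta_H\le\gamma$ has*
$$e(\rho)-e^*\ge(1-\gamma)\,G(1-G)-\varepsilon.$$

In the worst case, equalizing the average rank of two subgroups already costs as much as equalizing the full rank distribution of every node.

We next add dyadic fairness, in rank form. A ranking has **dyadic parity** for $T$ if pairs with exactly one endpoint in $T$ have the same average rank as the other pairs.

**Proposition 4.6.** *On a PA group, suppose that $\rho$ has $\overline\Delta_T=0$ and dyadic parity for every nonempty proper subgroup of the form $T=\{i:s<\theta_i\le t\}$. Then $\mathrm{AUC}(\rho)=1/2$.*

### 4.3 Arbitrary Link Distributions

Real links also depend on features and local structure. For a general $W$, define
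$$e_{\rm row}=\frac1{2n^3}\sum_{i,j,k}\min(W_{ij},W_{ik}).$$
This is the least error if every node may sort its own list of partners, with no requirement that $i$ and $j$ agree on the rank of their pair. On a PA group, $e_{\rm row}=(1-G)/2$.

**Theorem 4.7.** *For every $W$,*
$$e_{\rm row}\le e_{\rm node}\le5\,e_{\rm row}.$$
*If each row of $W$ has at most $\varepsilon n$ nonzero entries and $\varepsilon\le1/8$, the factor $5$ can be replaced by $2/(1-4\varepsilon)$. For every $\varepsilon>0$, no factor below $2$ is valid on this class.*

Up to a constant factor in the error, a node-fair predictor keeps the ability to say which partners suit a given node. It gains nothing from knowing which nodes are the most active.

## 5 Fairness Post-Processing

Subramonian et al. (2024, §6.3) suggest dividing scores by a power of $\sqrt{d_id_j}$ with exponent below one. On exact PA scores, this leaves the ranking unchanged, and exponent one makes all scores equal.

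Our rule instead moves degree information from the length of an embedding to its direction. Place the nodes on a regular $n$-gon in order of decreasing degree, alternating between the two sides of the first node:
$$z_i=(-1)^i\lfloor i/2\rfloor,\qquad h_i=\Big(\cos\frac{2\pi z_i}{n},\ \sin\frac{2\pi z_i}{n}\Big),\qquad f_{ij}=h_i^\top h_j .$$

**Theorem 5.1.** *All rows of $f$ contain the same multiset of scores, so its ranking is node-fair. If $W$ is positive semidefinite, and in particular on every PA group, its AUC is at least $(1+G^2)/2$.*

The original metric $\Delta$ is therefore exactly zero for every subgroup, before or after a sigmoid. The rule is deterministic, uses no sensitive attributes, and needs only the order of the degrees. By Theorem 4.4, no degree-fair method has a better guarantee in terms of $G$.

## 6 Extremal Examples

One family supplies all the tight cases for PA groups. Let $H$ contain a fraction $\alpha\in(0,1/2]$ of the nodes, and put $\bar\alpha=1-\alpha$. For $p\in(0,1]$, let
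$$\theta_i=1-p+\frac p\alpha\,\mathbf 1_H(i).$$
In words, each endpoint of a link is drawn from $H$ with probability $p$, and from the whole group otherwise.

**Proposition 6.1.** *This PA group has $G=p\bar\alpha$ and*
$$1-2e^*=2p(1-p)\,\bar\alpha\,(1-\alpha\bar\alpha)+p^2(1-\alpha^2),\qquad 1-2e_{\rm deg}=1-2e_{\rm node}=p^2\bar\alpha .$$

Three cases are extremal:

| Parameters | $G$ | Best fair AUC | Price |
|---|---|---|---|
| $\alpha\to0$ | $p$ | $(1+G^2)/2$ | $G(1-G)$ |
| $p=1$ | $\bar\alpha\ge1/2$ | $(1+G)/2$ | $G(1-G)/2$ |
| $\alpha=1/2$ | $p/2\le1/2$ | $(1+2G^2)/2$ | $3G/4-G^2$ |

The example in §1 has $\alpha=p=1/2$.

## 7 Conclusion

When links follow preferential attachment, the PA score is the optimal predictor, and removing its degree disparity costs between $G(1-G)/2$ and $G(1-G)$ in AUC. No method pays less than the first amount, and a planar embedding never pays more than the second.

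These results concern AUC inside one group with uniform negative pairs. The lower bound of Theorem 4.3 concerns subgroups defined by degree, so parity for one demographic split that is only weakly related to degree can be cheaper. Two constants remain open: the least price for a given $G<1/2$, and the best factor in Theorem 4.7 for dense $W$, which lies in $[2,5]$.

## Impact Statement

A loss in AUC is not in itself a reason to reject a fairness intervention, since test links may reflect the inequality that the intervention targets. Our results also carry a warning: equal recommendation rates can be obtained by steering low-degree nodes toward each other. Within-group and dyadic disparities should therefore be reported together.

# Supplementary Text

## A Proofs

We write $K=1-2\rho_{IJ}$, so that $\mathbb EK=0$. We repeatedly use the following rearrangement bound.

**Lemma A.1.** *Let $Z\in[0,1]$ satisfy $|\mathbb P(Z\le r)-r|\le\eta$ for all $r\in[0,1]$, and let $F$ be an event of probability $u$. Then*
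$$\mathbb E[Z\mathbf 1_F]\ge\tfrac12u^2-u\eta,\qquad \big|\mathbb E[(1-2Z)\mathbf 1_F]\big|\le u(1-u)+2u\eta .$$
*Both are equalities if $\eta=0$ and $F=\{Z\le u\}$ almost surely.*

*Proof.* We have
$$\mathbb E[Z\mathbf 1_F]\ge\int_0^u\mathbb P(F,\,Z>r)\,dr\ge\int_0^u(u-r-\eta)\,dr=\tfrac12u^2-u\eta.$$
Applying this to $Z$ and to $1-Z$ gives the second bound. The equality case is immediate. ∎

Applying Lemma A.1 to the events $\{W_{IJ}>t\}$ and integrating over $t$ bounds $e(\rho)$ from below. The score $W$ attains equality for every $t$. Hence, with $(I',J')$ an independent copy of $(I,J)$,
$$2e^*=\int_0^\infty\mathbb P(W_{IJ}>t)^2\,dt=\mathbb E\min(W_{IJ},W_{I'J'}). \tag{5}$$

The proofs of Theorem 5.1 and Proposition 6.1 (§A.8, §A.9) use no results from §4, so we may cite them earlier.

### A.1 Proof of Lemma 4.1

Write $\delta=\delta(\rho)$ and assume $a>0$. Given $I\in A$, the distribution function of $\rho_{IJ}$ is $r+(1-a)\Delta_A(r)$, and the event $J\in B$ has probability $b$. Lemma A.1 gives
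$$q_\rho(A,B)\le ab(1-b)+2ab\delta,\qquad q_\rho(A,V)\le2a(1-a)\delta .$$
The first inequality proves the lemma when $b\le1-a$.

Suppose that $b>1-a$. Then $b>1/2$, because $a\le b$. Given $J\notin B$, the distribution function of $\rho_{IJ}$ is $r-b\Delta_B(r)$ by symmetry, and the event $I\in A$ has probability $a$. Hence
$$|q_\rho(A,V\setminus B)|\le(1-b)\big[a(1-a)+2ab\delta\big],$$
which is also trivially true if $b=1$. Therefore
$$q_\rho(A,B)=q_\rho(A,V)-q_\rho(A,V\setminus B)\le c(a,b)+2a(1-a)\delta+2ab(1-b)\delta .$$
The last two terms are at most $2ab\delta$ and $ab\delta$, respectively. ∎

### A.2 Proof of Lemma 4.2

Define a symmetric function on the unit square by
$$R(x,y)=\begin{cases}\max(x,y)^2,& x,y\le\frac12,\\[2pt] \frac34+\big(\max(x,y)-\frac12\big)^2,& x,y>\frac12,\\[2pt] \frac14+\min(x,y),&\text{otherwise.}\end{cases}$$
On these three regions, $R$ sends area to Lebesgue measure on $[0,\frac14]$, $[\frac34,1]$, and $[\frac14,\frac34]$, respectively. Let $\rho^\circ_{ij}$ be distributed as $R(x,y)$, where $x$ and $y$ are independent and uniform on $[\frac{i-1}n,\frac in]$ and $[\frac{j-1}n,\frac jn]$. Then $\rho^\circ$ is a ranking.

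Degree subgroups are initial segments of $V$. Thus $q_{\rho^\circ}(A,B)=ab-Q$, where $Q=2\int_0^a\int_0^bR\,dy\,dx$. We must show that
$$D:=ab-\tfrac12ab(a+b-2ab)-c(a,b)-Q\ \ge\ 0 .$$
For $0\le u\le v$, direct integration gives
$$\Psi(u,v):=2\int_0^u\!\!\int_0^v\max(x,y)^2\,dy\,dx=\frac{u^4+2uv^3}{3}=u^2v^2+\frac u3(v-u)^2(u+2v).$$

**Case 1: $b\le\frac12$.** Here $c=ab(1-b)$ and $Q=\Psi(a,b)$, so
$$D=a(b-a)\Big[\frac b2-\frac{(b-a)(a+2b)}3\Big].$$
The bracket is nonnegative because $(b-a)(a+2b)\le2b^2\le b$.

**Case 2: $a\le\frac12\le b$.** Write $a=\frac12-h$, $b=\frac12+k$, and $\mu=\min(h,k)$. Then
$$a+b-2ab=\tfrac12+2hk,\qquad c=a\big(\tfrac12-k\big)\big(\tfrac12+\mu\big),$$
$$Q=\Psi\big(a,\tfrac12\big)+ak\big(\tfrac12+a\big)=a\Big[\frac{a^3}3+\frac1{12}+k(1-h)\Big].$$
Substituting gives
$$D=a\Big[\Big(\frac{|h-k|}4-\frac{h(h-k)}2\Big)+k(\mu-hk)+\frac{h^3}3\Big].$$
Each of the three terms is nonnegative, because $h,k\in[0,\frac12]$.

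**Case 3: $a\ge\frac12$.** Write $a=\frac12+h$ and $b=\frac12+k$, with $0\le h\le k\le\frac12$. Then
$$a+b-2ab=\tfrac12-2hk,\qquad c=\big(\tfrac14-h^2\big)\big(\tfrac12-k\big),$$
$$Q=\frac1{16}+\frac{h+k}2+\frac32hk+\Psi(h,k).$$
Substituting gives
$$D=(k-h)\Big[\frac18-\frac h2+\frac{hk}2-\frac h3(k-h)(h+2k)\Big].$$
The bracket is concave in $k$, so it suffices to check the two endpoints. At $k=h$, it equals $\frac12(\frac12-h)^2\ge0$. At $k=\frac12$, it equals $(\frac12-h)\big(\frac14-\frac{h(1+h)}3\big)\ge0$. ∎

### A.3 Proof of Theorem 4.3

Let $m=1-G$. By (2), Lemmas 4.1 and 4.2, and then (1),
$$\begin{aligned}2\big(e(\rho)-e(\rho^\circ)\big)&\ge\iint S(s)S(t)\Big[\frac{S(s)+S(t)}2-S(s)S(t)-3\delta(\rho)\Big]ds\,dt\\&=m-m^2-3\delta(\rho).\end{aligned}$$
Since $e^*\le e(\rho^\circ)$, this proves (4), and hence the lower bound in (3).

For the upper bound, note that
$$\min(\theta_I\theta_J,\theta_{I'}\theta_{J'})\ge\min(\theta_I,\theta_{I'})\min(\theta_J,\theta_{J'}).$$
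By (5), independence, and (1),
$$2e^*\ge m^2. \tag{6}$$
Theorem 5.1 gives $2e_{\rm node}\le1-G^2$. Hence
$$e_{\rm node}-e^*\le\tfrac12\big[1-G^2-(1-G)^2\big]=G(1-G).$$
The first two rows of the table in §6 show that both constants are optimal. ∎

### A.4 Proof of Theorem 4.4

The lower bound on $1-e$ is Theorem 5.1. For $a\le b$, we have $\max(b,1-a)\ge\frac12$, and so
$$c(a,b)\le2\,a(1-a)\,b(1-b),\qquad c(a,b)\le ab(1-b)\le ab\Big(1-\frac{a+b}2\Big).$$
Apply Lemma 4.1 with $\delta(\rho)=0$ and insert these bounds into (2). By (1), they integrate to $2G^2$ and $G$, respectively. The table in §6 shows that both ends of the resulting range are approached.

Let $m=1-G$, which is positive. We have just shown that
$$m\le2e\le2m-m^2 .$$
The right side is increasing on $[0,1]$, and $m\le\sqrt{2e^*}\le1$ by (5) and (6). Thus $e\le\sqrt{2e^*}-e^*$.

For the remaining bound, write $\mathbb P(\theta_I\theta_J>t)=\mathbb E\,S(t/\theta_J)$, where the term is zero if $\theta_J=0$. By (5) and Minkowski's inequality in $L^2(dt)$,
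$$\sqrt{2e^*}\le\sqrt m\ \mathbb E\sqrt{\theta_J}.$$
In particular $2e^*\le m$, since $\mathbb E\sqrt{\theta_J}\le1$.

Next, split $\mathbb E\sqrt{\theta_J}=\int_0^\infty S(t)/(2\sqrt t)\,dt$ at $m$ and $1/m$. Use $S\le1$ on the first range, Cauchy–Schwarz on the second, and $\int S=1$ on the third. This gives
$$\mathbb E\sqrt{\theta_J}\le\sqrt m+\sqrt{\tfrac12m\ln(1/m)}+\tfrac12\sqrt m .$$
Using $(x+y)^2\le2x^2+2y^2$ and $2e^*\le m\le2e$, we obtain
$$2e^*\le m^2\Big(\frac92+\ln\frac1m\Big)\le4e^2\Big(\frac92+\ln\frac1{2e^*}\Big).$$
The claim follows because $9-2\ln2<8$. ∎

### A.5 Proof of Theorem 4.5

We first show that $\overline\Delta_T\le1$ for every ranking. Let $T$ contain a fraction $\alpha\in(0,1)$ of the nodes, and put $\bar\alpha=1-\alpha$. Since $\mathbb EK=0$, we have $\overline\Delta_T=|\mathbb E[K\mathbf 1_T(I)]|/(\alpha\bar\alpha)$. By symmetry,
$$2\,\mathbb E[K\mathbf 1_T(I)]=\mathbb E[K\mathbf 1_{\{I\in T\text{ and }J\in T\}}]+\mathbb E[K\mathbf 1_{\{I\in T\text{ or }J\in T\}}].$$
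By Lemma A.1, the right side has absolute value at most
$$\alpha^2(1-\alpha^2)+\bar\alpha^2(1-\bar\alpha^2)=2\alpha\bar\alpha(1-\alpha\bar\alpha).$$
Hence $\overline\Delta_T\le1$.

(i) Use the optimal ranking with probability $\gamma$, and the ranking of Theorem 5.1 otherwise. Errors and signed differences of average ranks are linear under this mixture. The second ranking has zero disparity, and its excess error is at most $G(1-G)$ by §A.3. Both claims follow.

(ii) Take the group of §6 with $\alpha=1/n$ and $p=G/\bar\alpha$, for large $n$. If $\overline\Delta_H\le\gamma$, then $\mathbb E[K\mid I\in H]\le\gamma$. By (9) below,
$$1-2e(\rho)\le2p(1-p)\gamma+p^2 .$$
As $n\to\infty$, we have $p\to G$, and Proposition 6.1 gives $1-2e^*\to2G(1-G)+G^2$. Subtracting proves the claim. ∎

### A.6 Proof of Proposition 4.6

Let $T$ be one of the stated subgroups. Since $\mathbb EK=0$, the condition $\overline\Delta_T=0$ gives $q_\rho(T,V)=0$, and dyadic parity gives $q_\rho(T,V\setminus T)=0$. Hence $q_\rho(T,T)=0$. This also holds for $T=\emptyset$ and $T=V$.

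For degree subgroups $A\subset B$, each of $A$, $B$, and $B\setminus A$ is an interval of degrees. Therefore
$$2q_\rho(A,B)=q_\rho(A,A)+q_\rho(B,B)-q_\rho(B\setminus A,B\setminus A)=0,$$
and (2) gives $\mathrm{AUC}(\rho)=1/2$. ∎

### A.7 Proof of Theorem 4.7

**Lower bound.** If $\rho_{iJ}$ is uniform, the argument for (5) gives
$$\mathbb E[W_{iJ}\rho_{iJ}]\ge\tfrac12\,\mathbb E\min(W_{iJ},W_{iJ'}).$$
Averaging over $i$ gives $e_{\rm node}\ge e_{\rm row}$.

**Schedules.** Regard each ordered pair as a cell that holds $1/n$ units of work. A *schedule* processes the cells during $t\in[0,1]$ at rates $M_{ij}(t)$, where $M(t)$ is doubly stochastic and $\int_0^1M_{ij}(t)\,dt=1/n$.

Let $\tau_{ij}$ have density $nM_{ij}$, and let $\rho_{ij}$ have density $n(M_{ij}+M_{ji})/2$. Then $\rho$ is a node-fair ranking. Since $W$ is symmetric, $e(\rho)=\mathbb E[W_{IJ}\tau_{IJ}]$. It remains to construct a good schedule.

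**Construction.** Order the cells by decreasing $W$, breaking ties arbitrarily. Suppose that we have scheduled up to time $t<1/2$. Every row and column has received $t$ units of work, so it contains at most $tn$ finished cells.

Scan the unfinished cells in order, and select a cell if no previously selected cell shares its row or column. Let $X$ be the indicator matrix of this greedy matching. It leaves $zn$ rows and $zn$ columns unmatched, for some $z\ge0$. Every cell in an unmatched row and an unmatched column is finished, so $z\le t$.

Set $\beta=\beta(t)=(1-2t)/(1-t)$. We claim that there is a doubly stochastic $M\ge\beta X$ supported on the unfinished cells. The matrix $M-\beta X$ must have sum $1-\beta$ on each matched row or column, and sum $1$ on the others. Its total is $n(1-\beta+\beta z)$.

By the max-flow min-cut theorem, such a nonnegative matrix exists under the following condition: whenever a rectangle $A\times B$ contains only finished cells, the prescribed sums of the rows in $A$ and the columns in $B$ add up to at most the total. This is clear if $A$ or $B$ is empty. Otherwise $|A|,|B|\le tn$, so these sums add up to at most $2n[(1-\beta)t+\beta z]$. This is at most the total, because
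$$\beta z\le\beta t=(1-\beta)(1-2t).$$
The claim follows.

Run $M$ until a cell finishes or the time reaches $1/2$. If a cell finishes first, recompute $X$ and $M$. There are at most $n^2$ such steps. Since $\beta$ is decreasing, $M(t)\ge\beta(t)X(t)$ at every time $t<1/2$. During $[1/2,1]$, process each cell at a constant rate equal to twice its remaining work at time $1/2$. These rates are doubly stochastic, and they complete the schedule.

**Error.** Fix a cell $(i,j)$ that is $k$-th in its row and $l$-th in its column in our order. For $u\in(0,1)$, let $\tau(u)$ be the first time at which a fraction $u$ of its work is done. Then $\tau_{ij}$ is distributed as $\tau(U)$, with $U$ uniform.

While the cell is unfinished, the greedy matching contains either this cell or one of the $k+l-2$ earlier cells in its row or column. Hence, for $t\le\min(\tau(u),1/2)$,
$$2t+\ln(1-t)=\int_0^t\beta\ \le\ s(u):=\frac{k+l-2+u}{n}. \tag{7}$$
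The left side is at least $t(1-t)$ on $[0,1/2]$. There are two cases.

- If $\tau(u)\le1/2$, then (7) gives $\tau(u)\le2s(u)$.
- If $\tau(u)>1/2$, then $s(u)\ge1-\ln2>0.3$. Conditional on this case, $\tau(U)$ is uniform on $[1/2,1]$, and its mean $3/4$ is below $\frac52s(u)$ for each such $u$.

Together these give
$$\mathbb E\tau_{ij}\le\frac52\,\mathbb Es(U)\le\frac52\Big(\frac{k-1/2}n+\frac{l-1/2}n\Big). \tag{8}$$
Write $k_{ij}$ for the position of $(i,j)$ in its row. Then $\sum_{j,j'}\min(W_{ij},W_{ij'})=\sum_jW_{ij}(2k_{ij}-1)$, so
$$\mathbb E\Big[W_{IJ}\,\frac{k_{IJ}-1/2}{n}\Big]=e_{\rm row}.$$
The same holds for columns, since $W$ is symmetric. Thus (8) gives $e(\rho)\le5e_{\rm row}$.

**Sparse case.** If $W_{ij}>0$, then $k,l\le\varepsilon n$, so $s(u)\le2\varepsilon\le1/4$. Only the first case above can occur, and $\tau(u)\le4\varepsilon$. Now (7) gives $\tau(u)\le s(u)/(1-4\varepsilon)$. Summing as before gives the factor $2/(1-4\varepsilon)$.

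**Sharpness.** Let the positive pairs be uniform on the edges of a star with $k$ leaves. Then $e_{\rm row}=(k+1)/(4n)$. The error of a node-fair ranking is the average rank of the center's $k$ edges, which is at least $k/(2n)$ by Lemma A.1. Take $k=\lfloor\varepsilon n\rfloor$ and let $n\to\infty$. ∎

### A.8 Proof of Theorem 5.1

Identify the circle with $\mathbb R/n\mathbb Z$. The $z_i$ are $n$ consecutive integers, so they occupy all vertices of the regular $n$-gon. Each row of $f$ therefore has the same multiset of scores.

The score $f_{ij}$ is strictly decreasing in the cyclic distance $d$ between $z_i$ and $z_j$. Counting closer and tied pairs gives
$$n\,(1-2\,\mathbb E\rho_{ij})=\begin{cases}n-1,&d=0,\\ n-4d,&0<d<n/2,\\ -(n-1),&d=n/2.\end{cases}$$

The polygon has $n$ axes of symmetry. They meet the circle at the $2n$ multiples of $1/2$, and each of these points lies on exactly one axis. For an axis $\ell$, set $\psi_\ell(i)=0$ if $z_i$ lies on $\ell$. Otherwise, set $\psi_\ell(i)=1$ if $z_i$ is on the same side of $\ell$ as the point $1/4$, and $\psi_\ell(i)=-1$ if it is not.

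If $0<d<n/2$, then two axes pass through $z_i$ or $z_j$, exactly $2d-1$ axes separate them, and the other $n-2d-1$ do not. So $\sum_\ell\psi_\ell(i)\psi_\ell(j)=n-4d$. For $d=0$ and $d=n/2$, the sum is $n-1$ and $-(n-1)$, respectively. In all cases,
$$1-2\,\mathbb E\rho_{ij}=\frac1n\sum_\ell\psi_\ell(i)\psi_\ell(j).$$

The shorter arc from $1/4$ to $z_i$ has length $(2i-1)/4<n/2$, and it contains $i-1$ multiples of $1/2$ in its interior. So $\psi_\ell(i)$ equals $-1$ for $i-1$ axes, $0$ for one axis, and $1$ for $n-i$ axes. By the formula for $G$ in §3,
$$\frac1n\sum_\ell\mathbb E[\theta_I\psi_\ell(I)]=\frac1{n^2}\sum_i(n+1-2i)\theta_i=G .$$

If $W$ is positive semidefinite, apply Cauchy–Schwarz for the form $W$ to $\psi_\ell$ and the constant vector. This gives $\mathbb E[W_{IJ}\psi_\ell(I)\psi_\ell(J)]\ge(\mathbb E[\theta_I\psi_\ell(I)])^2$. By Jensen's inequality,
$$2\,\mathrm{AUC}-1=\frac1n\sum_\ell\mathbb E[W_{IJ}\psi_\ell(I)\psi_\ell(J)]\ge\frac1n\sum_\ell\big(\mathbb E[\theta_I\psi_\ell(I)]\big)^2\ge G^2 .\qquad∎$$

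### A.9 Proof of Proposition 6.1

The two degrees differ by $p/\alpha$, so $G=\alpha\bar\alpha\cdot p/\alpha=p\bar\alpha$. Expanding $\theta_I\theta_J$ and using $\mathbb EK=0$ gives, for every ranking,
$$1-2e(\rho)=2p(1-p)\,\mathbb E[K\mid I\in H]+p^2\,\mathbb E[K\mid I,J\in H]. \tag{9}$$

An optimal ranking lists the pairs with two, one, and zero endpoints in $H$, in that order. The average of $K$ is $1-\alpha^2$ on the first block and $\bar\alpha^2-\alpha^2$ on the second. Hence
$$\mathbb E[K\mid I\in H]=\alpha(1-\alpha^2)+\bar\alpha(\bar\alpha^2-\alpha^2)=\bar\alpha(1-\alpha\bar\alpha),$$
and (9) gives the formula for $e^*$.

For a degree-fair ranking, $\rho_{IJ}$ is uniform given $I\in H$. The first term of (9) then vanishes, and Lemma A.1 bounds the second by $p^2\bar\alpha$.

To attain this bound, draw ranks as follows:

- For pairs inside $H$, use the uniform distribution on $[0,\alpha]$.
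- For mixed pairs, use the uniform distribution on $[\alpha,1]$.
- For the remaining pairs, use the density $\frac1{\bar\alpha}\big(1-\frac\alpha{\bar\alpha}\mathbf 1_{[\alpha,1]}\big)$ on $[0,1]$.

The last function integrates to one, and it is nonnegative because $\alpha\le\bar\alpha$. In every row, the average of these densities is identically one, so the ranking is node-fair. It has $\mathbb E[K\mid I,J\in H]=\bar\alpha$, and (9) completes the proof. ∎
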